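# TIMESTEP SELECTION AND METASTABILITY: SHARP STEP COUNTS FOR THE LINEARIZED IMPLICIT EULER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higham showed that trust region timestep control makes the linearized implicit Euler method decrease the energy of a gradient system and converge very rapidly near a nondegenerate minimizer. We determine how far any timestep rule can reduce the cost of the preceding transient on a standard example. The example is the Allen–Cahn equation on a half-line, started from an explicit transition layer at a large distance $\ell$ from the boundary. The layer moves on the time scale $T=e^{4\ell}/96$. The least number of steps that halves its distance without ever increasing the energy is asymptotic to $(81T/35)^{1/3}$. Higham's algorithm with eigenvalue margin $\epsilon\in(0,1]$ takes $\Theta(T^{1/3}+\epsilon T)$ iterations. If the energy need only return to at most that of an isolated layer once in every $w$ steps, with $w$ fixed, the least number is $\Theta(T^{1/2^{w+1}})$, which is still exponential in $\ell$. With $w=\lceil\log_2\ell\rceil$, polynomially many steps suffice. The first lower bound also holds for all sufficiently fine Galerkin discretizations.

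**Key words.** Allen–Cahn equation, gradient stability, Levenberg–Marquardt, lower bound, metastability, trust region

**AMS subject classifications.** 65L06, 65K10, 65M12

## 1. Introduction.

For a gradient system $u'=-\nabla f(u)$, the linearized implicit Euler method with timestep $\Delta t_k=1/\nu_k$ is

$$(\nabla^2f(u_k)+\nu_kI)(u_{k+1}-u_k)=-\nabla f(u_k).\tag{1.1}$$

The same formula describes a trust region step for minimizing $f$ [6] and a step of pseudo-transient continuation [11].

Higham [9] analyzed a rule that halves or doubles $\nu_k$ according to the accuracy of the local quadratic model. Accepted steps decrease $f$, in keeping with the idea of gradient stability [14], and convergence to a nondegenerate minimizer is superlinear. The rule gives up accuracy in time in order to reach equilibrium quickly [9, section 4.2]. We ask how much of a long transient can be skipped in this way, by this rule or by any other.

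A natural test is the one-dimensional Allen–Cahn equation. Its Hessian is bounded below, yet its transition layers persist for a time $T$ that is exponential in their separation. This was proved by Carr and Pego [2] and Fusco and Hale [7], and we use their decomposition of a state into a layer position and a transverse remainder. In the language of optimization, the layer profiles form the floor of a curved and almost level valley.

Descent methods are known to be slow in curved valleys. Nonmonotone and watchdog strategies [8, 4] were designed for difficulties of this kind, and related restrictions affect Newton iterations for stiff mechanical systems [13]. The closest quantitative observation we know is due to Brooks [1]. He measured Levenberg–Marquardt iteration counts growing like $K^{0.660}$ on a planar problem whose curvature ratio is of order $K^2$, which suggests a cube root law. Rigorous lower bounds exist for specially constructed objectives [3, 10]. For phase field equations, Cheng, Li, Promislow, and Wetton [5] compare step counts under local error control, and [15, 12] show that certain energy stable schemes slow down the dynamics. We know of no earlier determination of the least step count over all timestep sequences for a metastable problem.

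For the initial data specified in section 2, we prove the following.

- The best energy-decreasing timestep sequence takes $(1+o(1))(81T/35)^{1/3}$ steps (Theorem 3.2). The lower bound allows the timesteps to be chosen with full knowledge of the problem.
- Higham's algorithm is optimal among such sequences up to a constant factor if its eigenvalue margin is $O(T^{-2/3})$. With a fixed margin it takes $\Theta(T)$ iterations (Theorem 4.2).
- Checking an energy bound only once in $w$ steps, with arbitrary increases in between, gives exactly the order $T^{1/2^{w+1}}$ for each fixed $w$ (Theorem 4.3).

The last result develops a feature of [9, Theorem 3.5], namely a *lower* bound on each new error. We show that, along a bounded number of steps from one layer profile to another, no choice of timesteps does better than square the error at each step.

Section 2 describes the problem and a single step. Section 3 treats energy-decreasing sequences. Section 4 treats Higham's algorithm and nonmonotone strategies, using a lemma proved in the appendix.

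## 2. The model problem.

### 2.1. Steps and runs.

Consider

$$u_t=u_{xx}+2u(1-u^2),\quad x>0,\qquad u_x(0,t)=0.$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,\infty)$, and let $\|\cdot\|_1$ be the norm of $V=H^1(0,\infty)$. Recall that $V$ is an algebra and embeds in $L^\infty$. The equation is the $L^2$ gradient flow, on $1+V$, of

$$f(u)=\tfrac12\int_0^\infty \big(u_x^2+(1-u^2)^2\big)\,dx.$$

Its gradient and Hessian are given by

$$\langle g(u),v\rangle=\int u_xv_x+2(u^3-u)v,\qquad G(u)[v,\tilde v]=\int v_x\tilde v_x+(6u^2-2)v\tilde v.$$

A *step* takes $u$ to $u^+=u+\delta$, where $\delta\in V$ is any weak solution of

$$(G(u)+\nu)\delta=-g(u)\tag{2.1}$$

for some $\nu\ge0$. We allow Newton steps, and we do not require $G(u)+\nu$ to be positive definite or invertible.

Put $\phi=\tanh$. The layer at position $\xi$ and its energy are

$$U_\xi(x)=\phi(x-\xi)\phi(x+\xi),\qquad F(\xi)=f(U_\xi).$$

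A *run of length $N$* is a sequence $u_0,\dots,u_N$, joined by steps, with

$$u_0=U_\ell,\qquad f(u_N)\le F(\ell/2).$$

Thus the halving of the distance is measured by energy. Any sequence of steps from $U_\ell$ that converges in $1+V$ to the stable state $u\equiv1$ begins with a run. A run is *monotone* if $f(u_{k+1})\le f(u_k)$ for all $k$.

Throughout, $\ell$ is large and $\xi\ge\ell/3$. Order symbols refer to $\ell\to\infty$ and are uniform in $\xi$, in $\nu$ and in the states considered. The letter $C$ denotes a positive constant that may change between occurrences.

### 2.2. The curve of layers.

Suppressing the subscript $\xi$, write

$$\psi=-\partial_\xi U,\quad \chi=-\partial_\xi^2U,\quad R=g(U),\quad A=G(U),\quad \sigma=F'(\xi),\quad \rho=\xi^{1/2}e^{-4\xi}.$$

Let $P$ be the $L^2$ projection onto $\psi^\perp$.

LEMMA 2.1. *The following hold.*

(i) *The functions $R$, $A\psi$ and $A\chi-12U\psi^2$ are $O(\rho)$ in $V$. Also*
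$$\sigma=-\langle R,\psi\rangle=(32+o(1))e^{-4\xi},\qquad \tfrac43-F(\xi)=(\tfrac14+o(1))\sigma.$$

(ii) *If $v\in V$ and $v\perp\psi$, then $A[v,v]\ge\frac52\|v\|^2$ and $A[v,v]\ge C^{-1}\|v\|_1^2$.*

(iii) *With $\kappa=128/35$,*
$$\|\psi\|^2\to\tfrac43,\quad \langle\chi,\psi\rangle=O(e^{-2\xi}),\quad A[\chi,\chi]\to\kappa,\quad A[PA\chi,PA\chi]\to\tfrac{240}{11}\kappa.$$

*Proof.* The difference $U-\phi(\cdot-\xi)$ and each of its $\xi$-derivatives are $O(e^{-2\xi})$ in $V$. From $U=(\cosh2x-\cosh2\xi)/(\cosh2x+\cosh2\xi)$ we obtain

$$U_x^2=(1-U^2)^2-\frac{(1-U)^4}{\cosh^22\xi},\qquad\text{and hence}\qquad R=-\frac{2(1-U)^3}{\cosh^22\xi}.$$

So $R$, $\partial_\xi R=-A\psi$ and $\partial_\xi^2R=12U\psi^2-A\chi$ are $O(\rho)$. The limits $\int(1-U)^3\psi\to\int_{-1}^1(1-t)^3dt=4$ and $F\to\int_{\mathbb R}\phi'^2=4/3$ complete (i).

On $\mathbb R$, the operator $L=-\partial_x^2+6\phi^2-2$ has the classical factorization $L=Q^*Q$, where $Q=\partial_x+2\phi$. Moreover $QQ^*=(\partial_x+\phi)^*(\partial_x+\phi)+3$. Hence $L\ge3$ on the complement of $\ker Q=\operatorname{span}\phi'$. Take smooth cutoffs with $j_1^2+j_2^2=1$ and derivatives $O(1/\xi)$, such that $j_1=0$ for $x\le\xi/4$ and $j_2=0$ for $x\ge\xi/2$. Then

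$$A[v,v]=A[j_1v,j_1v]+A[j_2v,j_2v]+o(\|v\|^2).$$

For $v\perp\psi$, the component of $j_1v$ along $\phi'(\cdot-\xi)$ is $o(\|v\|)$. On the support of $j_2$ the potential $6U^2-2$ tends to $4$. Therefore $A[v,v]\ge(3-o(1))\|v\|^2$. Together with $A[v,v]\ge\|v_x\|^2-2\|v\|^2$, this gives (ii).

After translation, $\psi$, $\chi$ and $PA\chi$ approach $\phi'$, $2\phi\phi'$ and $12\phi\phi'^2$. The first two claims of (iii) follow from the opening estimate and parity. With $t=\phi(x)$, the other two limits are

$$24\int_{-1}^1t^2(1-t^2)^2dt=\kappa,\qquad 144\int_{-1}^1(1-t^2)^3(1-12t^2+31t^4)\,dt=\tfrac{240}{11}\kappa.\qquad\square$$

The leading-order law of motion of a layer is $\xi'=-\sigma/\|\psi\|^2\approx-24e^{-4\xi}$; see [2, 7]. This explains the normalization

$$T:=e^{4\ell}/96.$$

Our proofs use $T$ only as an abbreviation.

Fix a small constant $s_0>0$. We call $(\xi,z)$ *coordinates* of $u$ if

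$$u=U_\xi+z,\qquad z\perp\psi_\xi,\qquad s:=\|z\|_1\le s_0.$$

If $\|u-U_\zeta\|_1$ is below a suitable constant, then $\xi\mapsto\langle u-U_\xi,\psi_\xi\rangle$ has derivative at least $1$ on a fixed neighborhood of $\zeta$. In that case $u$ has coordinates with

$$|\xi-\zeta|\le|\langle u-U_\zeta,\psi_\zeta\rangle|.\tag{2.2}$$

The energy has the exact expansion

$$f(U+v)=F+\langle R,v\rangle+\tfrac12A[v,v]+2\int Uv^3+\tfrac12\int v^4.\tag{2.3}$$

By Lemma 2.1, a state with coordinates $(\xi,z)$ therefore satisfies

$$C^{-1}s^2-C\rho^2\le f(u)-F(\xi)\le C(s^2+\rho^2).\tag{2.4}$$

### 2.3. A single step.

For any step and any $\xi$, equation (2.1) can be written in terms of $e=u-U$ and $e^+=u^+-U$ as

$$(G(u)+\nu)e^+=\nu e+6Ue^2+4e^3-R.\tag{2.5}$$

Let $A_\perp\ge5/2$ be the self-adjoint operator defined by the form $A$ on $\psi^\perp$. On that space put $\|v\|_A=A[v,v]^{1/2}$ and $J=\nu(A_\perp+\nu)^{-1}$.

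LEMMA 2.2. *Let $u$ have coordinates $(\xi,z)$ and put $S=s+\rho$. Then*

$$\langle g(u),\psi\rangle=-\sigma+O(S^2),\qquad G(u)[\psi,\psi]=A[z,\chi]+O(\rho+S^2),\tag{2.6}$$

*and, for $v=t\psi+d$ with $d\perp\psi$,*

$$G(u)[v,v]\ge\big(A[z,\chi]-C(\rho+S^2)\big)t^2+C^{-1}\|d\|_1^2.\tag{2.7}$$

*Write the result of any step as $u^+=U+h\psi+y$ with $y\perp\psi$. Then*

$$\|y-Jz\|_1\le \frac{C(\rho+S^2+|h|S)}{1+\nu},\qquad \|Jz\|_1\le C\min(1,\nu)s,\tag{2.8}$$

$$\big(A[z,\chi]+\nu\|\psi\|^2+O(\rho+S^2)\big)h=\sigma+O(S^2).\tag{2.9}$$

*If $S$ and $|h|$ are below a suitable constant, then $u^+$ has coordinates*

$$\xi^+=\xi-h+O(\omega),\qquad z^+=y+\tfrac12h^2\chi+O(\omega),\tag{2.10}$$

*where $\omega=|h|S+|h|^3+h^2e^{-2\xi}$ and the second error is measured in $V$.*

*Proof.* We have $g(u)=R+Az+6Uz^2+2z^3$ and $G(u)=A+B$, where $B=12Uz+6z^2$. Lemma 2.1(i) gives (2.6) and $|G(u)[\psi,d]|\le CS\|d\|_1$. Lemma 2.1(ii) and Young's inequality then give (2.7).

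Testing (2.5) against $\psi^\perp$ gives

$$y=Jz+(A_\perp+\nu)^{-1}Pp,\qquad p=6Uz^2+4z^3-R-By-h(A\psi+B\psi).$$

The resolvent has norm at most $1/(\nu+5/2)$ with respect to $\|\cdot\|_A$, and $\|p\|_1\le C(\rho+s^2+s\|y\|_1+|h|S)$. Since $s_0$ is small, we get first $\|y\|_1\le CS(1+|h|)$ and then (2.8). Testing (2.5) against $\psi$ gives (2.9), because $G(u)[y,\psi]=O(S^2(1+|h|))$.

Finally, $u^+-U_{\xi-h}=y+\frac12h^2\chi+O(|h|^3)$. Its inner product with $\psi_{\xi-h}=\psi+O(|h|)$ is $O(\omega)$. Now (2.2) gives (2.10). $\square$

## 3. Energy-decreasing timesteps.

### 3.1. Scaled variables.

The natural distance for the layer to move in one step turns out to be

$$\eta=\eta(\xi):=(35/2)^{1/3}e^{-4\xi/3},\qquad\text{for which}\qquad \sigma=(\tfrac12+o(1))\kappa\eta^3.$$

We describe a state by

$$a=\frac{2\|z\|_A}{\sqrt\kappa\,\eta^2},\qquad c=\frac{2A[z,\chi]}{\kappa\eta^2},\qquad D=2a-c,$$

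and a step by

$$b=\frac h\eta,\qquad \theta=\frac{2\nu\|\psi\|^2}{\kappa\eta^2}\ge0.$$

Here $a^2$ measures the energy above the valley floor, and $c$ measures the Hessian along the valley. The Cauchy–Schwarz inequality on $\psi^\perp$ and Lemma 2.1 give $|c|\le(1+o(1))a$. We call a step *long* if $\nu\le\eta$ and *short* otherwise.

### 3.2. Motivation for the analysis.

This subsection is informal and is not used in the proofs.

A long step removes the old transverse error and moves along a tangent, which leaves $a^+\approx c^+\approx b^2$. Two consecutive long forward steps $b_-$ and $b$ therefore obey

$$b^4-4b\le b_-^4,\qquad b\,b_-^2\le1.$$

The first inequality says that the energy does not increase. On its own it would allow $b$ to grow indefinitely. The second says that a large step creates curvature that limits the next step, even if the next timestep is infinite.

Together they give $b^6-4b^3\le1$, so $b$ is at most the golden ratio. The golden ratio is also the largest $b$ for which $b+b^{-2}\le2$. Thus a step with $b>1$ and its successor average at most $1$, which identifies the sharp constant. Short steps complicate the argument because they change the shape of $z$ and may remove the curvature. The quantity $D$ controls this effect.

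### 3.3. Analysis of the step count.

LEMMA 3.1. *Suppose that $u$ has coordinates with $D\le4$.*

(i) *Every step satisfies $(c+\theta+o(1))b=1+o(1)$.*

(ii) *If $b=O(1)$, then $\xi-\xi^+=(1+o(1))\eta b$. If the step is also long, then $a^+=b^2+o(1)$, $c^+=b^2+o(1)$, and*

$$f(u)-f(u^+)=\tfrac18\kappa\eta^4\big(a^2+4b-b^4+o(1)\big).\tag{3.1}$$

(iii) *If $f(u^+)\le f(u)$, then $|b|<2$ and $D^+\le4$. For a short step, $b=o(1)$.*

*Proof.* The hypothesis gives $a\le4+o(1)$ and $S=O(\eta^2)$. Also $\rho=o(\eta^2)$. Part (i) is then (2.9).

If $b=O(1)$, then $\omega=o(|h|)$ and $\omega=o(\eta^2)$. For a long step, (2.8) gives $\|y\|_1=o(\eta^2)$, so $z^+=\frac12\eta^2b^2\chi+o(\eta^2)$. By (2.3), $f(u)=F(\xi)+\frac18\kappa\eta^4(a^2+o(1))$, and likewise for $u^+$. This proves (ii).

For (iii), consider first a long step. We begin by showing that $b$ is bounded. Insert $v=h\psi+y$ in (2.3). Since $\|y\|_1=o(1+|h|)$ and $\int U\psi^3\to0$,

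$$f(u^+)-F(\xi)=\tfrac12h^4\int\psi^4+o(1+h^4).$$

The left side is at most $o(1)$, so $h=o(1)$. Now (2.10) gives $\|z^+\|_1\ge C^{-1}h^2-C\eta^2$, whereas (2.4) gives $\|z^+\|_1^2\le C(\eta^4+\eta^3|h|)$. Hence $b=O(1)$, and (3.1) yields

$$b^4-4b\le a^2+o(1).\tag{3.2}$$

If $b\le-1.9$, the left side exceeds $20$, which is impossible. If $b\ge1.9$, it exceeds $5.4$. But then (i) gives $c\le0.53$, so $a=(D+c)/2\le2.27$ and $a^2<5.2$. Thus $|b|<1.9$ and $D^+=b^2+o(1)\le4$.

Now consider a short step, and put $\tau=1/(1+\nu)$. By (i), $h=O(\eta^3/\nu)=O(\tau\eta^2)$, so $b=o(1)$. By (2.8) and (2.10),

$$z^+=Jz+o(\tau\eta^2),\qquad \xi^+=\xi+O(\tau\eta^2).$$

In particular, replacing $\xi$ by $\xi^+$ in the definitions of $a$ and $c$ changes them by $o(\tau)$. Next,

$$\|Jz\|_A\le\Big(1-\frac{5/2}{\nu+5/2}\Big)\|z\|_A,$$

and, since $240/11<4.7^2$,

$$|A[z-Jz,\chi]|=|A[(A_\perp+\nu)^{-1}z,PA\chi]|\le\frac{4.7\sqrt\kappa}{\nu+5/2}\|z\|_A.$$

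Consequently

$$D^+\le D-\frac{0.3\,a}{\nu+5/2}+o(\tau)\le D-\tau\big(a/10-o(1)\big).$$

If $a\ge1/2$, then $D^+\le D$. Otherwise $D<2$, and again $D^+\le4$. $\square$

THEOREM 3.2. *The least length $N(\ell)$ of a monotone run satisfies*

$$N(\ell)=(1+o(1))\Big(\frac{81\,T}{35}\Big)^{1/3}\qquad\text{as }\ell\to\infty.$$

*This asymptotic length is attained with finite timesteps and with every $G(u_k)+\nu_k$ positive definite.*

*Proof.* Put $\Phi(\xi)=3/(4\eta(\xi))$. Then $\Phi'=1/\eta$ and $\Phi(\ell)=(81T/35)^{1/3}$.

*Lower bound.* A monotone run starts with $a_0=c_0=0$. By Lemma 3.1, for as long as $\xi_k\ge\ell/3$ we have $D_k\le4$ and

$$\Phi(\xi_k)-\Phi(\xi_{k+1})=b_k+o(1).\tag{3.3}$$

By (2.4), the run cannot end while $\xi_k\ge2\ell/3$. Let $n$ be the first index with $\xi_n<2\ell/3$. Since $\Phi(2\ell/3)=o(\Phi(\ell))$, it suffices to prove

$$\sum_{k<n}b_k\le(1+o(1))n+1.\tag{3.4}$$

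Set $\tilde b_k=b_k$ for long steps and $\tilde b_k=1/4$ for short steps. If $n_s$ of the first $n$ steps are short, then

$$\sum_{k<n}b_k\le\sum_{k<n}\tilde b_k-\tfrac14n_s+o(n).\tag{3.5}$$

Divide the steps into consecutive blocks. The block starting at $k$ is $\{k\}$ if $\tilde b_k\le1$, and is $\{k,k+1\}$ otherwise. An incomplete final pair contributes at most $2$.

In a pair, step $k$ is long and $1<b_k<2$. Thus $c_{k+1}=b_k^2+o(1)$, and

$$\tilde b_k+\tilde b_{k+1}\le b_k+b_k^{-2}+o(1)\le\tfrac94+o(1).$$

The first inequality follows from Lemma 3.1(i) if step $k+1$ is long, and from $1/4\le b_k^{-2}$ if it is short.

Suppose that the pair is not immediately preceded by a short step. Then $a_k=c_k+o(1)\le b_k^{-1}+o(1)$. Hence (3.2) gives $b_k^6-4b_k^3\le1+o(1)$, that is,

$$b_k\le(2+\sqrt5)^{1/3}+o(1)=\tfrac12(1+\sqrt5)+o(1).$$

Because $b+b^{-2}-2=(b-1)(b^2-b-1)/b^2$, such a pair contributes at most $2+o(1)$. There are at most $n_s$ other pairs. Therefore $\sum_{k<n}\tilde b_k\le(1+o(1))n+n_s/4+1$, and (3.5) gives (3.4).

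*Upper bound.* Fix $\beta\in(0,1)$ and choose $\nu_k$ so that $\theta_k=1/\beta-c_k$. Suppose inductively that $a_k=c_k=0$, or that both equal $\beta^2+o(1)$. Then $\nu_k>0$, the step is long, and $G(u_k)+\nu_k$ is positive definite by (2.7). Lemma 3.1 gives $b_k=\beta+o(1)$, which continues the induction. The energy decreases by (3.1).

By (3.3), after at most $(1+o(1))\Phi(\ell)/\beta$ steps we have $\xi_k\le\ell/2-1$, and hence $f(u_k)<F(\ell/2)$. Finally, let $\beta\to1$. $\square$

The lower bound passes to the finite-dimensional setting of [9]. Let $V_m\subset V$ be finite-dimensional spaces with $\operatorname{dist}_V(v,V_m)\to0$ for every $v\in V$. In an $L^2$-orthonormal basis, the restriction of $f$ to $1+V_m$ is a quartic polynomial with Hessian at least $-2I$. For this polynomial, (1.1) is the Galerkin form of (2.1).

COROLLARY 3.3. *Fix a large $\ell$ and initial states in $1+V_m$ that converge to $U_\ell$. For all sufficiently large $m$, every sequence satisfying (1.1) in $1+V_m$, with $\nu_k\ge0$ and nonincreasing energy, needs at least $N(\ell)$ steps to reach energy $F(\ell/2)$.*

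*Proof.* Otherwise, infinitely many $m$ admit such sequences with a common length less than $N(\ell)$. We pass to the limit one step at a time, taking subsequences.

Suppose that $u_m\to u$ in $1+V$, and let $\delta_m$ be the next increment. The energy bounds the total variation of $v-v^3/3$ for every state $v$, so $\delta_m$ is bounded in $L^\infty$. Testing the equation with $\delta_m$ gives

$$\|\delta_m'\|^2+(4+\nu_m)\|\delta_m\|^2=6\int(1-u_m^2)\delta_m^2-\langle g(u_m),\delta_m\rangle.\tag{3.6}$$

Since $1-u_m^2$ is uniformly small outside a fixed interval, $\|\delta_m\|_1$ and $\nu_m\|\delta_m\|^2$ are bounded. Let $\delta$ be a weak limit of $\delta_m$. The right side of (3.6) converges to the same expression in $u$ and $\delta$.

If $\nu_m\to\nu<\infty$, then $\delta$ solves (2.1), and (3.6) shows that the convergence is strong. If $\nu_m\to\infty$, then $\delta=0$, the convergence is again strong, and we delete this step. We obtain a monotone run shorter than $N(\ell)$, a contradiction. $\square$

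We add three remarks.

1. An exact solution of a Euclidean trust region subproblem satisfies (1.1) for some $\nu_k\ge0$ [6, Theorem 5.2.1]. Corollary 3.3 therefore also covers monotone radius-driven methods with exact subproblem solutions.

2. The rule that attains the constant uses the known curve $U_\xi$. Section 4.1 shows that a general-purpose rule attains the same order.

3. Linearization is essential: the fully implicit Euler method has an energy-decreasing solution sequence that reaches $F(\ell/2)$ in $O(\ell)$ steps. Indeed, let $u$ have coordinates $(\xi,z)$ and energy at most $4/3$. Minimize $f(v)+\frac12\Lambda\sigma\|v-u\|^2$ over a small closed $V$-ball about $U_\xi$. A minimizer exists by weak lower semicontinuity. It satisfies $f(v)\le f(u)$ and has coordinates $(\xi',z')$. By (2.4), $\|z'\|_1^2+\Lambda\sigma\|v-u\|^2\le C\sigma$, so (2.2) gives $|\xi'-\xi|\le C\Lambda^{-1/2}$. For a large constant $\Lambda$ the minimizer is interior, and so it is an implicit Euler step. Comparison with $U_{\xi-H}$ gives $F(\xi')\le F(\xi-H)+C\Lambda\sigma H^2+o(\sigma)$. For a small constant $H$, this implies $\xi'\le\xi-H/2$.

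## 4. Timestepping strategies.

### 4.1. The trust region algorithm.

We restate [9, Algorithm 4.1] in terms of $\nu_k=1/\Delta t_k$.

ALGORITHM 4.1. *Given $\epsilon>0$ and $\nu_0>0$, iteration $k$ is as follows.*

1. *If $G(u_k)+\nu_k\ge\epsilon$ on $L^2$, solve (2.1) for $\delta$ and put*
$$\Delta q=-\langle g(u_k),\delta\rangle-\tfrac12G(u_k)[\delta,\delta],\qquad r=\frac{f(u_k)-f(u_k+\delta)}{\Delta q}.$$
*Otherwise put $r=-1$.*
2. *Take $u_{k+1}=u_k+\delta$ if $r>0$, and $u_{k+1}=u_k$ otherwise.*
3. *Double $\nu_k$ if $r<1/4$, halve it if $r>3/4$, and otherwise keep it.*

THEOREM 4.2. *Fix $\nu_0>0$ and let $u_0=U_\ell$. As $\ell\to\infty$, the number of iterations that Algorithm 4.1 takes to reach energy $F(\ell/2)$ is $\Theta(T^{1/3}+\epsilon T)$, uniformly for $0<\epsilon\le1$.*

*Proof.* Accepted steps decrease $f$. Hence, until the target is reached, $D_k\le4$ and $\xi_k\ge\ell/2-1$. The quantity $E_k=4/3-f(u_k)$ is nondecreasing and is comparable to $\eta(\xi_k)^3$.

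*Lower bound.* Theorem 3.2 suffices when $\epsilon\le T^{-2/3}$. For larger $\epsilon$, the eigenvalue test, (2.6) and (2.9) give $|h|\le C/(\epsilon T)$ while $\xi_k\ge\ell-1$. Leaving that range takes at least $C^{-1}\epsilon T$ steps.

*Upper bound.* We claim that $\nu$ is halved whenever $\nu\ge\Lambda\eta^2+\epsilon$, where $\Lambda$ is a sufficiently large constant. The eigenvalue test is passed, since $G(u)\ge-C\eta^2$ by (2.7). Write $\delta=h\psi+d$ with $d\perp\psi$. Lemma 2.2 gives $|h|\le\eta$, $\|d\|_1\le C\eta^2$, and

$$\Delta q=\tfrac12G(u)[\delta,\delta]+\nu\|\delta\|^2\ge C^{-1}(\Lambda\eta^2h^2+\|d\|_1^2).$$

By Lemma 2.1(i), $12\int U\psi^3=\langle\chi,A\psi\rangle+O(\rho)=O(\rho)$, so $\int u\psi^3=O(\eta^2)$. Consequently

$$|1-r|\,\Delta q=\Big|2\int u\delta^3+\tfrac12\int\delta^4\Big|\le C\big(\eta^2h^2+\eta|h|\,\|d\|_1+\eta\|d\|_1^2\big).$$

Thus $|1-r|\le C(\Lambda^{-1/2}+\eta)<1/4$, as claimed.

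It follows that, for a suitable constant, the nondecreasing thresholds $\bar\nu_k=CE_k^{2/3}+\epsilon$ satisfy

$$\nu_k\le\max(2^{-k}\nu_0,\,2\bar\nu_k).$$

In particular $\nu_k\le2\bar\nu_k$ after $O(\ell)$ iterations.

Call an iteration successful if $r\ge1/4$. Its increment maximizes $-\langle g,v\rangle-\frac12(G+\nu)[v,v]$, and $\Delta q$ is at least this maximum. Restricting $v$ to multiples of $\psi$ and using (2.6), we find that each successful iteration after the first $O(\ell)$ gives

$$E_{k+1}-E_k\ge\frac{\sigma^2}{C(\eta^2+\nu_k)}\ge\frac{E_k^2}{C(E_k^{2/3}+\epsilon)}.$$

At most $C(E^{-1/3}+\epsilon/E)$ of these iterations have $E_k\in[E,2E)$. Summing over $E=2^jE_0$ gives $O(T^{1/3}+\epsilon T)$.

Every unsuccessful iteration doubles $\nu$, every successful one at most halves it, and $\nu_k\le\max(\nu_0,4)$. So unsuccessful iterations outnumber successful ones by at most a constant. $\square$

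### 4.2. Nonmonotone strategies.

One might hope to remove the exponential cost by permitting temporary increases in energy. Recall that $f(u_0)<4/3$, where $4/3$ is the energy of an isolated layer.

Let $N_w(\ell)$ be the least length of a run in which no $w$ consecutive iterates all have energy greater than $4/3$. The case $w=1$ includes every rule for (2.1) that keeps the energy below a maximum of earlier values, as in [8]. General $w$ includes watchdog rules in the style of [4], which demand a net decrease within $w$ steps and impose nothing in between.

THEOREM 4.3. *For each fixed integer $w\ge1$,*

$$N_w(\ell)=\Theta\big(T^{1/2^{w+1}}\big)\qquad\text{as }\ell\to\infty,$$

*with constants depending on $w$. For $w=\lceil\log_2\ell\rceil$, we have $N_w(\ell)=O(\ell^2\log\ell)$. Both upper bounds are attained with finite timesteps and positive definite linear systems.*

*Proof. Lower bound.* Apply Lemma A.1 to successive iterates of energy at most $4/3$. While their positions remain at least $\ell-1$, each position differs from the next by $O(T^{-1/2^{w+1}})$. By (2.4), the run cannot end in this range. This proves the bound.

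*Upper bounds.* We use cycles consisting of one advance and $w$ corrections.

A *correction* uses $\nu=\Lambda Y$, where $Y=\max(s,\sigma^{1/2})$ and $\Lambda$ is a large constant. For small $s$, Lemma 2.2 shows that the system is positive definite and that

$$|\xi^+-\xi|\le CY,\qquad s^+\le K\max(s^2,\rho),$$

with a constant $K\ge1$.

An *advance* starts from $s\le2K\rho$ and uses $\nu=\sigma/(H\|\psi\|^2)$, where $0<H\le1/\xi$. Since $\rho=o(\nu)$, the system is again positive definite, and Lemma 2.2 gives

$$\xi^+=\xi-(1+o(1))H,\qquad s^+\le K\max(H^2,\rho).$$

The same $K$ serves for both kinds of step if it is chosen large enough, because the terms of (2.8) and (2.10) that involve the initial $s$ are $o(\rho)$ in an advance.

In the cycles below, $\xi$ changes by $o(1)$. After enlarging $K$ we may therefore evaluate $\sigma$ and $\rho$ at the start of the cycle. After $i$ steps of a cycle,

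$$Ks\le\max\big((KH)^{2^i},K^2\rho\big).$$

Choose $H$ so that

$$(KH)^{2^w}\le\gamma\sigma^{1/2},\tag{4.1}$$

where $\gamma$ is a small constant. By (2.4) and Lemma 2.1(i), steps $w$ and $w+1$ both end with energy below $4/3$. Step $w+1$ also restores $s\le K\rho$, so the next cycle can begin. The corrections change $\xi$ by $O(H^2+w\sigma^{1/2})$ in total, which is $o(H)$ for both of the following choices.

For fixed $w$, take equality in (4.1). The number of cycles needed to reach $\xi\le\ell/2-1$ is

$$O\Big(\int_{\ell/2-1}^{\ell}\frac{d\xi}{H}\Big)=O\big(T^{1/2^{w+1}}\big).$$

For $w=\lceil\log_2\ell\rceil$, the choice $H=1/\ell$ satisfies (4.1), and $O(\ell^2)$ cycles suffice. In either case the final energy is below $F(\ell/2)$ by (2.4). $\square$

These lower bounds concern the iteration (2.1), with the exact Hessian and a shift by a multiple of the identity. We make no claim for multistage or multistep methods.

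## Appendix A. Displacement lemma.

LEMMA A.1. *For each $w\ge1$ there is a constant $C_w$ such that the following holds for all sufficiently large $\xi$. Let $u_0$ have coordinates $(\xi,z)$, and let $u_j$ be obtained from it by $j\le w$ steps. If $f(u_0)\le4/3$ and $f(u_j)\le4/3$, then $u_j$ has coordinates $(\xi',z')$ with*

$$|\xi'-\xi|\le C_w\,\sigma(\xi)^{1/2^{w+1}}.$$

*Proof.* Suppose not. Then there is a sequence of counterexamples, with a common $j$, in which $\xi$ and the proposed constant both tend to infinity. We suppress the sequence index and pass to subsequences freely. In particular, each $\nu_i$ has a limit in $[0,\infty]$.

Say that $v\in V$ *converges to the profile* $\bar v\in H^1(\mathbb R)$ if $\|v-\bar v(\cdot-\xi)\|_1\to0$. We use the following fact.

$(*)$ *If $u-U_\xi$ and $p$ converge to profiles, $v$ is bounded in $V$, and $(G(u)+\nu)v=(1+\nu)p$, then a subsequence of $v$ converges to a profile.*

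To prove it, let $\mathcal K=(-\partial_x^2+4+\nu)^{-1}$ with the Neumann condition. Then

$$v=(1+\nu)\mathcal Kp+6\mathcal K\big((1-u^2)v\big).$$

Since $1-u^2$ converges to a profile, Rellich's theorem shows that a subsequence of $(1-u^2)v$ converges to a profile in the $L^2$ sense. The operators $(1+\nu)\mathcal K:V\to V$ and $\mathcal K:L^2\to V$ are uniformly bounded. By density, it is enough to check convergence when they act on translates of a fixed smooth function of compact support. This follows because $\mathcal K$ convolves the even extension with $e^{-\mu|x|}/(2\mu)$, where $\mu=\sqrt{4+\nu}$. When $\nu\to\infty$, the two limiting operators are the identity and zero.

*Step 1: large values persist.* Every step satisfies the classical equation

$$-u^+_{xx}+qu^+=\nu u+4u^3,\qquad q=6u^2-2+\nu.$$

Suppose that $|u|\ge M\ge1$ on an interval $I$, with $\cosh(M|I|/6)\ge4$. We claim that $|u^+|\ge M/4$ on an interval of length $|I|/6$.

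By symmetry, assume $u\ge M$, and put $v=M/2-u^+$. On $I$ we have $q\ge M^2$ and

$$v_{xx}-qv=\nu(u-M/2)+u^2(4u-3M)+M\ge0.$$

If $v\le M/4$ on the middle third of $I$, the claim holds there. Otherwise $v(x_0)>M/4$ at some point of the middle third. On one side of $x_0$, determined by the sign of $v_x(x_0)$, we then have $v\ge(M/4)\cosh(M(x-x_0))$. Hence $u^+\le-M/2$ on the outer sixth of $I$ on that side. This proves the claim.

*Step 2: the last iterate is close to a layer.* By (2.4), $\|z\|_1=O(\sigma^{1/2})$, so $u_0-U_\xi$ converges to the zero profile. Suppose that $u_i-U_\xi$ converges to a profile, with $i<j$. Then (2.5) has the form required by $(*)$.

If $\|u_{i+1}-U_\xi\|_1\to\infty$, divide (2.5) by this norm. By $(*)$, the normalized difference converges to a nonzero continuous profile. Thus $|u_{i+1}|\to\infty$ uniformly on an interval of fixed length. Repeated use of Step 1 gives $f(u_j)\to\infty$, a contradiction. So $u_{i+1}-U_\xi$ is bounded, and by $(*)$ it converges to a profile.

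The translates of $u_j$ therefore have a limit $\bar u\in\phi+H^1(\mathbb R)$ whose energy on $\mathbb R$ is at most $4/3$. That energy equals

$$\tfrac43+\tfrac12\int_{\mathbb R}\big(\bar u_x-(1-\bar u^2)\big)^2dx.$$

Hence $\bar u$ is a translate of $\phi$. By (2.2) and (2.4), $u_j$ has coordinates $(\xi',z')$ such that $\xi'-\xi$ converges and

$$\|z'\|_1=O(\sigma^{1/2}).\tag{A.1}$$

*Step 3: a step can do no better than square the error.* Put $\Delta=|\xi'-\xi|$. This quantity is bounded, and the choice of counterexamples gives

$$\Delta^{2^w}/\sigma^{1/2}\to\infty.\tag{A.2}$$

From now on, center profiles at $\xi'$ and evaluate $U$ and $R$ there. Put $e_i=u_i-U$ and $\varepsilon_i=\|e_i\|_1$. The $\varepsilon_i$ are bounded by Step 2. We show by induction that $\varepsilon_i\ge C^{-1}\Delta^{2^i}$ and that $e_i/\varepsilon_i$ converges to a nonzero profile.

For $i=0$ we have $e_0=U_\xi-U_{\xi'}+o(\Delta)$. The profile is a multiple of $\phi'$ if $\Delta\to0$, and is a normalized difference of two translates of $\phi$ otherwise.

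Assume the statement for some $i<j$, with profile $\bar e$. Let $\varepsilon_i\to\bar\varepsilon$ and $\nu_i/(\nu_i+\varepsilon_i)\to\alpha$. By (A.2), $\|R\|_1=o(\varepsilon_i^2)$. Thus (2.5) reads

$$(G(u_i)+\nu_i)e_{i+1}=\varepsilon_i(\nu_i+\varepsilon_i)\,p,\tag{A.3}$$

where $p$ converges to the profile

$$\bar p=\bar e\,\big(\alpha+(1-\alpha)\,\bar e\,(6\phi+4\bar\varepsilon\bar e)\big).$$

We claim that $\bar p\ne0$. Otherwise the bracket vanishes on a component $I$ of the open set $\{\bar e\ne0\}$. At both ends of $I$, finite or infinite, $\bar e$ tends to zero. This forces $\alpha=0$, and then $6\phi+4\bar\varepsilon\bar e=0$ on $I$. So $\phi$ tends to zero at both ends of $I$, which is impossible because $\phi$ is strictly increasing.

Testing (A.3) against $p$ now gives

$$\varepsilon_{i+1}\ge C^{-1}\frac{\varepsilon_i(\nu_i+\varepsilon_i)}{1+\nu_i}\ge C^{-1}\varepsilon_i^2.$$

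The first inequality also lets us apply $(*)$ to (A.3) divided by $\varepsilon_{i+1}$. Hence $e_{i+1}/\varepsilon_{i+1}$ converges to a profile, necessarily of norm one. This completes the induction.

At $i=j$ we obtain $\|z'\|_1\ge C^{-1}\Delta^{2^w}$, which contradicts (A.1) and (A.2). $\square$
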